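# KL-Regularized Fine-Tuning of Diffusion Models: Sharp Limits on the Benefit of Sampler Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin et al. (2026) bound the stationarity error of PPO fine-tuning for a diffusion sampler with noise level $\lambda$. Their bound improves with $\lambda$ on $(0,1]$ and is best in $[1,3]$. We show that this ranking cannot be extended to the objective value, even with exact scores, unrestricted policies and global optimization. For every horizon, there are smooth high-dimensional data and a bounded reward for which every $\lambda\in[1,3]$ allows only an arbitrarily small fraction of the gain allowed by some $\lambda<1$. More generally, the normalized optimal gain can approximate $1-\|S(\lambda)\|^2$ on compact sets, for any real vector-valued Schur function $S$. The forward process need not have mixed in these examples, but it can be made to mix when the noise levels compared are small. For smooth instances started from the exact noised law, we prove matching converses: no other curves occur in the limit of strong regularization, and changing $\lambda$ to $\lambda'$ costs at most the sharp factor $\max(\lambda/\lambda',\lambda'/\lambda)$ in the KL coefficient.

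## 1. Background: Post-Training and Sampler Choice

RL methods such as DDPO (Black et al. 2023) and DPOK (Fan et al. 2023) adapt a pretrained diffusion model to a reward. The sampler has a free noise level $\lambda$, with $\lambda=0$ corresponding to DDIM and $\lambda=1$ to DDPM.

- **Optimization.** Jin et al. (2026) give a gradient-norm bound for PPO that is minimized at some $\lambda\in[1,3]$. They interpret it as a benefit of exploration.
- **Dependence on the seed.** Fine-tuning the drift cannot change the law of the initial noise, which biases the optimum (Uehara et al. 2024; Domingo-Enrich et al. 2024). Dandapanthula and Boffi (2026) compute this bias for Gaussian and Gaussian-mixture targets.
- **Exact scores.** Known contraction bounds for the initialization error improve with noise (Nie et al. 2023; Schaeffer et al. 2025).
- **Known drawbacks of noise.** Noise can amplify score errors (Cao et al. 2023) and create a gap between training and deployment (Sheng et al. 2025).

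Our examples involve neither score error nor a change of sampler. We know of no earlier example in which noise causes an unbounded loss under these conditions.

## 2. Questions Addressed

- **Sampler choice:** Is some $\lambda\in[1,3]$ always nearly best once optimization is solved? No (Theorem 1).
- **Worst case:** How much can a poor choice of $\lambda$ cost? Theorem 2 gives the exact factor.
- **What remains true:** In what sense does more noise always help? Under strong regularization, it does so up to a constant if the horizon is extended (Theorem 3).

## 3. Setting

### Forward Process and Interpolated Sampler

Let $\gamma$ be the standard Gaussian law. The forward process is $dX_t=-\frac12X_t\,dt+dW_t$ on $\mathbb R^d$, with law $p_t=f_t\gamma$. Thus $\partial_tf=\mathcal Lf$, where $\mathcal L=\frac12(\Delta-x\cdot\nabla)$.

For a horizon $c$ and a score $s$, the sampler is

$$dY_\sigma=\Big(\tfrac12Y_\sigma+\tfrac{1+\lambda}2\,s(Y_\sigma,c-\sigma)\Big)d\sigma+\sqrt\lambda\,dW_\sigma,\qquad 0\le\sigma\le c.$$

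The *seed* $Y_0$ has law $p_c$ or $\gamma$. With the exact score and seed law $p_c$, we have $Y_{c-t}\sim p_t$ for every $\lambda$.

### Fine-Tuning Objective

A policy is a score $s=s_{\rm pre}+g$, where $g$ is bounded, continuous and uniformly Lipschitz in $x$. Its objective is

$$J(s)=\mathbb E\,r(Y_c)-\mu\,\mathrm{KL}(P_s\|P_{\rm pre}),\qquad \mathrm{KL}(P_s\|P_{\rm pre})=\frac{(1+\lambda)^2}{8\lambda}\,\mathbb E\int_0^c\|g\|^2d\sigma .$$

We study the **optimal gain** $G_\lambda(\mu)=\sup_sJ(s)-J(s_{\rm pre})$.

### Technical Assumption

**Assumption 1.** The pretrained score is exact: $s_{\rm pre}=\nabla\log p_t$. The functions $f_0$ and $r$ are smooth and constant outside a compact set, and $f_0>0$.

We call such a pair $(p_0,r)$ an *instance*. Its data have Gaussian tails, its reward is bounded, and its score is Lipschitz on $\mathbb R^d\times[0,c]$.

Write $C_b^\infty$ for the bounded functions with bounded derivatives of all orders. For the pretrained sampler and $\varphi\in C_b^\infty$, the function $h_t(x)=\mathbb E[\varphi(Y_c)\mid Y_{c-t}=x]$ solves

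$$\partial_th=\lambda\mathcal Lh+\tfrac{1+\lambda}2\nabla\log f_t\cdot\nabla h,\qquad h_0=\varphi.\tag{1}$$

The drift has bounded spatial derivatives of every positive order. Differentiating the stochastic flow therefore gives $h_t\in C_b^\infty$, uniformly in $t\le c$ and locally uniformly in $\lambda$. The same holds for the other Kolmogorov equations below, and justifies our integrations by parts.

### The Optimal Gain Reduces to a Conditional Variance

We use the standard formula

$$G_\lambda(\mu)=\mathbb E\Big[\mu\log\mathbb E\big(e^{r(Y_c)/\mu}\mid Y_0\big)-\mathbb E\big(r(Y_c)\mid Y_0\big)\Big],\tag{2}$$

with expectations under the pretrained sampler. The Gibbs variational inequality, conditional on $Y_0$, gives the upper bound for every path law with the given seed law. So (2) limits every parameterization and every algorithm. Equality is attained by the Doob transform, whose extra drift is $\lambda\nabla\log h$, where $h$ solves (1) with $\varphi=e^{r/\mu}$.

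For a law $\pi$ on $\mathbb R$, let $\pi_b(dy)\propto e^{by}\pi(dy)$ and $\Psi(b,\pi)=2\int_0^1(1-u)\mathrm{Var}(\pi_{ub})\,du$. Taylor's formula gives

$$2\mu G_\lambda(\mu)=\mathbb E\,\Psi\big(1/\mu,\ \mathrm{Law}(r(Y_c)\mid Y_0)\big).\tag{3}$$

Put $\delta_\lambda=\mathbb E\,\mathrm{Var}(r(Y_c)\mid Y_0)$. If $|r|\le R$, the tilting densities lie between $e^{-2R/\mu}$ and $e^{2R/\mu}$. Hence

$$e^{-2R/\mu}\delta_\lambda\le2\mu G_\lambda(\mu)\le e^{2R/\mu}\delta_\lambda.\tag{4}$$

## 4. Main Results

### Every Schur Function Gives a Gain Curve

Let $\mathcal S$ be the set of holomorphic maps from $\{\mathrm{Re}\,\lambda>0\}$ to the closed unit ball of complex $\ell^2$ whose coordinates are real on $(0,\infty)$.

**Theorem 1 (Realization).** Let $S\in\mathcal S$, let $\mathcal I\subset(0,\infty)$ be compact, and let $\varepsilon,\mu_0>0$.

**(a)** For every horizon $c>0$ there is an instance, in some dimension, with $\mathrm{Var}_{p_0}r=1$ and

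$$\big|2\mu G_\lambda(\mu)-(1-\|S(\lambda)\|^2)\big|\le\varepsilon\qquad(\lambda\in\mathcal I,\ \mu\ge\mu_0).$$

**(b)** For every sufficiently small $\alpha>0$ there are a horizon $c$ and an instance with $\mathrm{Var}_{p_0}r=1$, $\mathrm{TV}(p_c,\gamma)\le\varepsilon$, and

$$\big|2\mu G_{\alpha\lambda}(\mu)-(1-\|S(\lambda)\|^2)\big|\le\varepsilon\qquad(\lambda\in\mathcal I,\ \mu\ge\mu_0).$$

Both statements hold for both seed laws, and $\sup|r|$ is bounded in terms of $\varepsilon$ and $\mu_0$ only.

In (a), $p_c$ need not be close to $\gamma$. Seed law $p_c$ then describes fine-tuning the last $c$ time units of a longer exact sampler. The dimension is very large, and we do not estimate it.

### Less Stochasticity Can Be Arbitrarily Better

Standard Gaussian data with a linear reward give the increasing curve $1-e^{-\lambda c}$. In contrast, $S(\lambda)=\frac{\lambda_0-\lambda}{\lambda_0+\lambda}$ gives

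$$1-S(\lambda)^2=\frac{4\lambda\lambda_0}{(\lambda+\lambda_0)^2},\tag{5}$$

which peaks at any prescribed $\lambda_0$.

**Corollary 1.** For every $c,\mu_0>0$ and $\theta\in(0,1)$, there is an instance with

$$G_\lambda(\mu)\le\theta\,G_{\lambda_0}(\mu)\qquad\text{for all }\lambda\in[1,3],\ \mu\ge\mu_0,$$

where $\lambda_0=\theta/16$ and $G_{\lambda_0}(\mu)\ge3/(8\mu)$. Another instance has these properties with $\lambda_0=48/\theta$.

*Proof.* In both cases (5) is at most $\theta/4$ on $[1,3]$. Apply Theorem 1(a) with $\varepsilon=\theta/4$. ∎

**Discrete time.** For a fixed instance and $\mu$, the optimal gain of the Euler–Maruyama sampler with step $c/T$ tends to $G_\lambda(\mu)$, locally uniformly in $\lambda$. Indeed, let $\lambda_T\to\lambda$. The Gibbs bound holds for the discrete chain, and it converges to (2) by convergence of the scheme from each seed. For the lower bound, run the scheme with the optimal $g$; its KL cost is a convergent Riemann sum. The separations therefore persist for large $T$.

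### The Exact Price of a Poor Noise Level

**Theorem 2 (Converses).** Let the seed law be $p_c$.

**(a)** For every instance and all $\lambda,\lambda',\mu>0$,

$$G_{\lambda'}(\mu/\kappa)\ge G_\lambda(\mu),\qquad\kappa=\max(\lambda/\lambda',\ \lambda'/\lambda).$$

For each choice of $c,\lambda,\lambda',\mu$, no smaller $\kappa$ works for all instances.

**(b)** For every instance with $\mathrm{Var}_{p_0}r=1$, there is $S\in\mathcal S$ with

$$\lim_{\mu\to\infty}2\mu G_\lambda(\mu)=\delta_\lambda=1-\|S(\lambda)\|^2\qquad\text{for all }\lambda>0.$$

In the worst case, raising the noise by a given factor is thus exactly as costly as lowering it by that factor.

### When Stochasticity Does Help

Write $\delta_\lambda(c)$ to display the horizon. By (4), it determines the gain up to absolute constants when $\mu\ge R$.

**Theorem 3.** Consider an instance with $|r|\le R$, with each sampler seeded from the exact noised law at its horizon.

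**(a)** If $\nabla^2\log p_0\succeq-LI$ with $L\ge1$, then $\delta_\lambda(c)\le6\,\delta_{\lambda'}(2c+\log L)$ whenever $\lambda\le\lambda'$.

**(b)** For $0<b\le c$,

$$\delta_\lambda(c)\ge(1-e^{-\lambda b})\,\mathrm{Var}_{p_0}r-R^2(1+\lambda)\sqrt{8\,\mathrm{KL}(p_{c-b}\|\gamma)/\lambda}.$$

By Corollary 1, no constant works in (a) at equal horizons. Part (b) explains the small noise levels in Theorem 1(b): with $R$ fixed, DDPM cannot fail in this way if the forward process is well mixed one time unit before the horizon.

## 5. Theoretical Challenges

**Challenge 1: Noise acts by contraction, yet more noise must preserve more of the seed.**

**Technique:** Use contractions that do not commute. Slowly turning projections can carry a vector with little loss, as in the Zeno effect (Misra and Sudarshan 1977). The link between such products and Schur functions goes back to Potapov (1955). We prove the version we need.

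**Proposition 1.** Given $S,\mathcal I,\varepsilon$, there are a basis $w_1,\dots,w_n$ of some $\mathbb R^n$ and a unit vector $u_0$ such that

$$U(\lambda)=e^{-\lambda w_nw_n^\top}\cdots e^{-\lambda w_1w_1^\top}$$

satisfies $\big|\|U(\lambda)u_0\|-\|S(\lambda)\|\big|\le\varepsilon$ on $\mathcal I$.

**Challenge 2: The data determine the score at all times, so the contractions cannot be chosen directly.**

**Technique:** Give the coordinates widely separated rates, and let each become active in turn. For a diagonal matrix $\Lambda$ of positive integers $k_1,\dots,k_n$, the *multirate model* has forward generator $\mathcal L_\Lambda=\frac12\sum_jk_j(\partial_j^2-y_j\partial_j)$, marginals $q_t$, and sampler

$$dY_\sigma=\Lambda\big(\tfrac12Y_\sigma+\tfrac{1+\lambda}2\nabla\log q_{c-\sigma}(Y_\sigma)\big)d\sigma+(\lambda\Lambda)^{1/2}dW_\sigma.$$

Its seed law is $q_c$ or $\gamma$, and its gain is defined by (3).

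**Proposition 2.** Fix $U,u_0,\mathcal I,\varepsilon$ as above. Either (a) let $\alpha=1$ and prescribe $c$, or (b) let $\alpha$ be sufficiently small and allow $c$ to be chosen. There are a multirate model with centered Gaussian data and a linear function $\xi$ with $\mathrm{Var}_{q_0}\xi=1$ such that, at noise $\alpha\lambda$ with $\lambda\in\mathcal I$:

- Given the seed, $\xi(Y_c)$ is Gaussian. Its variance is deterministic, at most 1, and within $\varepsilon$ of $1-\|U(\lambda)u_0\|^2$.
- Under either seed law, its conditional mean is a centered Gaussian of variance at most 1.
- In case (b), $\mathrm{TV}(q_c,\gamma)\le\varepsilon$.

**Challenge 3: The actual forward process has only one rate.**

**Technique:** Averages of Hermite polynomials of degree $k$ behave like coordinates of rate $k$.

**Proposition 3.** Consider a multirate model with data $F_0\gamma$, where $F_0$ is positive, smooth and constant outside a compact set, and with reward $\phi\in C_b^\infty$. There is a sequence of instances with $\sup|r|\le\sup|\phi|$ along which $2\mu G_\lambda(\mu)$, $\mathrm{Var}_{p_0}r$ and $\mathrm{TV}(p_c,\gamma)$ converge to their multirate values. The convergence is uniform for $\mu\ge\mu_0$ and $\lambda$ in compact subsets of $(0,\infty)$, for both seed laws.

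## 6. Proof of Theorem 1

### Step 1: Products of Contractions (Proposition 1)

Put $z=(1-\lambda)/(1+\lambda)$. Call a map from $\mathcal I$ to real $\ell^2$ *reachable* if it is a uniform limit of finite products of operators $e^{-\lambda ww^\top}$ applied to constant unit vectors. Reachable maps are closed under these operators and under uniform limits.

**Two operations.** Suppose that $u$ is reachable and takes values in a finite-dimensional space $E$. Let $e\in E$ be a unit vector and $\Pi=ee^\top$. Taking $w=Me$ with $M\to\infty$ shows that $(I-\Pi)u$ is reachable. We claim that $(I-\Pi+z\Pi)u$ is also reachable.

In $L^2(\mathbb R)$ let $w_s(x)=\sqrt2e^{x-s}\mathbf 1_{x<s}$, so that $\langle w_s,w_{s'}\rangle=e^{-|s-s'|}$. Define

$$e_M=\frac1{\sqrt{2M}}\int_0^Mw_s\,ds,\qquad\tilde u_s=e_M-\frac{1-z}{\sqrt{2M}}\int_0^sw_{s'}\,ds'.$$

Then $\|e_M\|\to1$, $\tilde u_0=e_M$ and $\tilde u_M=ze_M$. Moreover,

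$$\sqrt{2M}\,\langle w_s,\tilde u_s\rangle=1+z-ze^{-s}-e^{s-M}.$$

Since $\lambda(1+z)=1-z$,

$$\frac{d\tilde u_s}{ds}+\lambda w_s\langle w_s,\tilde u_s\rangle=-\frac{\lambda(ze^{-s}+e^{s-M})}{\sqrt{2M}}\,w_s.$$

Let $U_M$ be the propagator of $\dot u=-\lambda w_sw_s^\top u$ over $[0,M]$. This equation is contractive, so Duhamel's formula gives $\|U_Me_M-ze_M\|\le2\lambda/\sqrt{2M}$. Since $s\mapsto w_s$ is continuous, $U_M$ is a norm limit of finite products of the allowed operators, uniformly on $\mathcal I$.

Embed $L^2(\mathbb R)$ isometrically in $\mathbb Re\oplus E^\perp$, with $e_M$ parallel to $e$. Then $U_M$ fixes $E\cap e^\perp$. Letting $M\to\infty$ proves the claim.

**Polynomials.** Let $P(z)=\sum_{i=0}^DP_iz^i$ have real vector coefficients and norm 1 on the unit circle. We show that $P$ is reachable by the degree reduction used for lossless filters (Vaidyanathan 1993).

The case $D=0$ is immediate. If $D\ge1$ and $P_D\ne0$, the top Fourier coefficient of $\|P\|^2$ gives $\langle P_0,P_D\rangle=0$. Let $\Pi$ project onto $P_D$. Then $Q=(I-\Pi+z^{-1}\Pi)P$ is a polynomial of lower degree with norm 1 on the circle. Since $P=(I-\Pi+z\Pi)Q$, induction applies.

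**General $S$.** Regard $S$ as a function of $z$ in the unit disc. Replace it by $\varrho S(\varrho z)$, with $\varrho<1$ close to 1, and truncate the Taylor series. This gives a real vector polynomial $P$ that is close to $S$ on $\mathcal I$ and has $\|P\|<1$ on the circle.

The Fejér–Riesz theorem says that a nonnegative cosine polynomial equals $|q|^2$ on the circle for some real polynomial $q$. Apply it to $1-\|P\|^2$, and append $q$ as a new coordinate. Then $(P,q)$ is reachable. Projecting out that coordinate shows that $P$ is reachable.

Finally, take an approximating finite product. Add a factor with $w=0$, so that $u_0$ and the $n$ vectors $w_j$ fit in $\mathbb R^n$. Perturb the $w_j$ to a basis. ∎

### Step 2: A Gaussian Multirate Model (Proposition 2)

**A moving frame.** For a matrix $V=(v_1,\dots,v_j)$ and $\Lambda=\mathrm{diag}(k_1,\dots,k_j)$, consider

$$\dot V=\tfrac12V\Lambda(I-V^\top V),\qquad\text{that is,}\qquad\dot v_i=\tfrac12(k_i-A)v_i,\quad A=V\Lambda V^\top.\tag{6}$$

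Assume that $V_0$ has independent columns and operator norm at most 1. The matrix $\Sigma=(V^\top V)^{-1}$ satisfies $\dot\Sigma=\Lambda-\frac12(\Lambda\Sigma+\Sigma\Lambda)$. Thus

$$\Sigma_t-I=e^{-\Lambda(t-\tau)/2}(\Sigma_\tau-I)e^{-\Lambda(t-\tau)/2}.\tag{7}$$

Consequently the solution is global and $\|V_t\|\le1$. By (6), its column span is constant.

When $V$ is square, take $q_0=N(0,\Sigma_0)$ and $\xi(y)=\langle u_0,V_0y\rangle$. Then $q_t=N(0,\Sigma_t)$ and $V_t\Sigma_tV_t^\top=I$. At noise $\alpha\lambda$, the process $V_{c-\sigma}Y_\sigma$ has drift $-\frac{\alpha\lambda}2A_{c-\sigma}V_{c-\sigma}Y_\sigma$. So $\langle u_{c-\sigma},V_{c-\sigma}Y_\sigma\rangle$ is a martingale if

$$\dot u_t=-\tfrac{\alpha\lambda}2A_tu_t.\tag{8}$$

The sampler is linear, and $\xi(Y_c)$ has total variance 1 under seed law $q_c$. Therefore

$$\mathrm{Law}(\xi(Y_c)\mid Y_0)=N\big(\langle u_c,V_cY_0\rangle,\ 1-\|u_c\|^2\big).$$

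The mean has variance at most 1 under both seed laws. It remains to choose $V_0$ so that $u_c$ is close to $U(\lambda)u_0$ and, in case (b), $\Sigma_c$ is close to $I$.

**The target.** Let $\eta\le\min(1/8,n^{-1/2})$, let $K\ge8$ be an integer, and put $k_j=K^j$ and $\hat w_j=w_j/\|w_j\|$. Constants in this step depend only on $w_1,\dots,w_n$. Define $\ell$, $s_j$ and $t_j$ by

$$\ell(s)=\frac{\eta^2e^s}{1+\eta^2(e^s-1)},\qquad\alpha\int_0^{s_j}\ell=2\|w_j\|^2,\qquad t_j=t_{j-1}+\frac{s_j}{k_j}.$$

In case (a), choose $t_0$ so that $t_n=c$; it is positive for large $K$. In case (b), put $t_0=0$ and $c=t_n$.

Let $\bar A_t=0$ before $t_0$, and let $\bar A_t=k_j\,\ell(k_j(t-t_{j-1}))\,\hat w_j\hat w_j^\top$ on $[t_{j-1},t_j)$. With $\bar A$ in place of $A$, the propagator of (8) is exactly $U(\lambda)$. Both equations are contractive, so

$$\|u_c-U(\lambda)u_0\|\le\frac{\alpha\lambda}2\int_0^c\|A_t-\bar A_t\|\,dt.\tag{9}$$

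**Adding one column.** Suppose we have built a solution $V$ with $j-1$ columns, each of initial norm at most $\eta$, whose span is $\mathrm{span}(w_1,\dots,w_{j-1})$. Let $A^{(j-1)}$ be its matrix $A$, with $A^{(0)}=0$. Write $k=k_j$ and $\tau=t_{j-1}$. Solve the linear equation

$$\dot{\tilde v}=\tfrac12(k-A^{(j-1)})\tilde v,\qquad\tilde v(\tau)=\eta\hat w_j.$$

Let $(V',v)$ solve (6) from the initial value $(V(0),\tilde v(0))$.

The norm of $\tilde v$ increases, so it is at most $\eta$ on $[0,\tau]$. Also, $\tilde v(0)$ equals $\eta e^{-k\tau/2}\hat w_j$ modulo the previous span. Hence the new initial columns form a basis of $\mathrm{span}(w_1,\dots,w_j)$, and the new initial matrix has norm at most $\sqrt n\,\eta\le1$.

Write $A^{(j)}=A'+kvv^\top$, where $\|A'\|\le k/K$. Then

$$\dot v=\tfrac12(k-A'-k\|v\|^2)v.$$

Suppose that $\|v\|\le2\eta$ on $[0,t]$, where $t\le\tau$. On this interval $\frac d{ds}\log\|v\|^2\ge k/2$, so

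$$\|v(s)\|\le\|v(t)\|e^{-k(t-s)/4}.$$

The vector field for $V$ is $(2k/K)$-Lipschitz on the unit ball, and the equation for $V'$ has the extra term $-\frac k2vv^\top V'$. Grönwall's inequality gives

$$\|V'(t)-V(t)\|\le\int_0^te^{k(t-s)/4}\,\tfrac k2\|v(s)\|^2ds\le2\|v(t)\|^2.$$

Hence $\|A'-A^{(j-1)}\|\le\frac k2\|v\|^2$, and Duhamel's formula gives

$$\|v(t)-\tilde v(t)\|\le\int_0^te^{k(t-s)/2}k\|v(s)\|^3ds\le4\|v(t)\|^3\le32\eta^3\le\eta/2.$$

Thus $\|v(t)\|\le3\eta/2$, and by continuity these estimates hold on all of $[0,\tau]$. In particular,

$$\|v(\tau)-\eta\hat w_j\|\le32\eta^3,\quad\|V'(\tau)-V(\tau)\|\le8\eta^2,\quad\int_0^\tau\|A^{(j)}-A^{(j-1)}\|\,dt\le12\eta^2.\tag{10}$$

After $n$ columns, telescoping yields

$$\alpha\int_0^c\|A^{(n)}-\bar A\|\,dt\le12n\eta^2+\sum_jE_j,\qquad E_j=\alpha\int_{t_{j-1}}^{t_j}\|A^{(j)}-\bar A\|\,dt.$$

**Case (a).** Here $s_j$ does not depend on $K$. In the time $s=k(t-\tau)\in[0,s_j]$,

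$$\frac{dv}{ds}=\tfrac12(1-\|v\|^2)v+O(1/K),\qquad A^{(j)}/k=vv^\top+O(1/K).$$

Without the error term, the solution is radial. By (10), it satisfies

$$vv^\top=\frac{e^s\,v(\tau)v(\tau)^\top}{1+\|v(\tau)\|^2(e^s-1)}=\ell(s)\big(\hat w_j\hat w_j^\top+O(\eta^2)\big).$$

Grönwall's inequality gives $\limsup_{K\to\infty}E_j=O(\eta^2)$. Choosing $\eta$ small and then $K$ large makes (9) small.

**Case (b).** Fix a small $\eta$ and any $K$, and let $\alpha\to0$. Since $\int_0^\infty(1-\ell)=\log\eta^{-2}$, we have $s_j\to\infty$ and $\alpha s_j\to2\|w_j\|^2$.

We show inductively that the $j$-column solution has $\Sigma_{t_j}\to I$. By the induction hypothesis, the columns of $V(\tau)$ are nearly orthonormal. Their span is fixed and omits $\hat w_j$. So the least singular value of $(V(\tau),\hat w_j)$ is bounded below. By (10), the same holds for $(V'(\tau),v(\tau)/\eta)$. Hence $\|\Sigma_\tau\|\le C\eta^{-2}$, and (7) gives $\Sigma_{t_j}\to I$.

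The last column of $I-\Sigma_t^{-1}=\Sigma_t^{-1}(\Sigma_t-I)$ is $(-V'^\top v,\ 1-\|v\|^2)$. Therefore (7) also gives

$$\|V'^\top v\|+\big|1-\|v\|^2\big|\le C\eta^{-2}e^{-k(t-\tau)/2}\qquad(t\ge\tau).$$

We have $\|v\|\ge\eta/2$ after $\tau$, because $\|v\|$ increases whenever it is below $2\eta$. The direction of $v$ thus moves at speed at most

$$\frac{\|A'v\|}{2\|v\|}\le\frac{k\,\|V'^\top v\|}{K\eta}.$$

Its total movement is $O(\eta^{-3}/K)$. Together with (10), this gives

$$\|A^{(j)}_t/k-\hat w_j\hat w_j^\top\|\le C\big(\eta^2+\eta^{-3}/K+\eta^{-2}e^{-k(t-\tau)/2}\big).$$

Hence $\limsup_{\alpha\to0}E_j\le C(\eta^2+\eta^{-3}/K)$. Choose $\eta$ small and then $K$ large. For all sufficiently small $\alpha$, both (9) and $\|\Sigma_c-I\|$ are small. ∎

### Step 3: Simulation by Isotropic Noise (Proposition 3)

Let $d=nN$, and let $\mathrm{He}_k$ be the Hermite polynomial of degree $k$ with unit norm in $L^2(\gamma)$. Define

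$$Z_j(x)=N^{-1/2}\sum_{i=1}^N\mathrm{He}_{k_j}(x_{ji}),\qquad\hat k_j=\|\nabla Z_j\|^2.$$

We have $\mathcal LZ_j=-\frac{k_j}2Z_j$, and the gradients $\nabla Z_j$ are mutually orthogonal. Under $\gamma$, the vector $Z$ converges in law to a standard Gaussian, and $\hat k_j\to k_j$ in $L^2$. The chain rule gives

$$\mathcal L(H\circ Z)=(\mathcal L_\Lambda H)\circ Z+\tfrac12\sum_j(\hat k_j-k_j)(\partial_j^2H)\circ Z.\tag{11}$$

Choose a smooth, compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\gamma(\chi\ne1)\le1/N$. Set

$$f_0\propto1+\chi\cdot(F_0\circ Z-1),\qquad r=\chi\cdot(\phi\circ Z).$$

This is an instance. The normalizing constant tends to 1, so $C^{-1}\le f_t\le C$ uniformly in $N$ and $t$.

**Scores.** Put $F_t=e^{t\mathcal L_\Lambda}F_0$ and $e_t=f_t-F_t\circ Z$, with norms taken in $L^2(\gamma)$. Then $\|e_0\|\to0$. By (11), $\partial_te=\mathcal Le+\mathcal R_t$ with $\sup_{t\le c}\|\mathcal R_t\|\to0$. The identity

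$$\tfrac d{dt}\|e_t\|^2=-\|\nabla e_t\|^2+2\langle e_t,\mathcal R_t\rangle$$

and Grönwall's inequality give

$$\sup_{t\le c}\|e_t\|^2+\int_0^c\|\nabla e_t\|^2dt\to0.\tag{12}$$

**Conditional moments.** Fix an integer $i\ge1$. Let $H$ solve the multirate backward equation

$$\partial_tH=\lambda\mathcal L_\Lambda H+\tfrac{1+\lambda}2\nabla\log F_t\cdot\Lambda\nabla H,\qquad H_0=\phi^i.$$

Put $\hat k=\sum_j\hat k_j$. By (11), $H_t\circ Z$ satisfies (1) up to a residual that is pointwise at most

$$C\Big(\sum_j|\hat k_j-k_j|+|\nabla e_t|\,\hat k^{1/2}+|e_t|\,\hat k\Big).$$

By (12) and Cauchy–Schwarz, this tends to zero in $L^1(dt\otimes\gamma)$. Apply Itô's formula along the $d$-dimensional sampler with seed law $p_c$. Its marginals are at most $C\gamma$, so

$$\mathbb E\big|\mathbb E(r(Y_c)^i\mid Y_0)-H_c(Z(Y_0))\big|\to0,\tag{13}$$

uniformly for $\lambda$ in compact sets. Since $\gamma\le Cp_c$, this also holds with seed law $\gamma$.

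**Gains.** By (12), the law of $Z$ under $p_t$ converges to $F_t\gamma$. The functions $H_c$ are bounded and Lipschitz, uniformly for $\lambda$ in compact sets. Hence (13) gives uniform convergence of the expectation of any polynomial in the conditional moments.

Let $R=\sup|\phi|$. The function $\Psi$ is continuous on the compact space $[0,1/\mu_0]\times\mathcal P([-R,R])$. By Stone–Weierstrass, it is a uniform limit of polynomials in $b$ and the moments. Thus (3) converges uniformly. The variance of $r$ and $\mathrm{TV}(p_c,\gamma)=\frac12\mathbb E_\gamma|f_c-1|$ converge by (12) and the central limit theorem. ∎

### Step 4: Truncation and Conclusion

Propositions 1 and 2 give a Gaussian multirate model with the required curve, because $\Psi(b,N(m,v))=v$. We now bring it within the scope of Proposition 3.

**Reward.** Replace $\xi$ by $\phi=\psi_M(\xi)$. Here $\psi_M$ is smooth and compactly supported, $|\psi_M(y)|\le|y|$, and $\psi_M(y)=y$ on $[-M,M]$.

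Write $\xi(Y_c)=a\zeta+a'\zeta'$, where $a,a'\in[0,1]$, the variables $\zeta,\zeta'$ are independent standard Gaussians, and $a\zeta$ is the conditional mean. For tilts $b\le2/\mu_0$, the tilted conditional variances of $\phi$ are at most $Ce^{C|\zeta|}$. Dominated convergence along convergent sequences of $(a,a',b)$ shows that (3) tends to $a'^2$ uniformly as $M\to\infty$. Also $\mathrm{Var}_{q_0}\phi\to1$. So $M$ can be chosen in terms of $\varepsilon$ and $\mu_0$ only.

**Data.** Take smooth, compactly supported cutoffs $\chi\uparrow1$ on $\mathbb R^n$. Let $\tilde q_0=F_0\gamma$, with $F_0\propto\chi\,dq_0/d\gamma+1-\chi$. The log density ratios are dominated by a quadratic, so $\mathrm{KL}(q_0\|\tilde q_0)\to0$.

Let $P_y$ and $\tilde P_y$ be the path laws of the two samplers from seed $y$, at a noise level $\lambda$. Girsanov's theorem and the relative de Bruijn identity give

$$\begin{aligned}\mathbb E_{y\sim q_c}\mathrm{KL}(P_y\|\tilde P_y)&=\frac{(1+\lambda)^2}{8\lambda}\int_0^c\mathbb E_{q_t}\big\|\Lambda^{1/2}\nabla\log(q_t/\tilde q_t)\big\|^2dt\\&=\frac{(1+\lambda)^2}{4\lambda}\big[\mathrm{KL}(q_0\|\tilde q_0)-\mathrm{KL}(q_c\|\tilde q_c)\big].\end{aligned}\tag{14}$$

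Thus $\mathrm{TV}(P_y,\tilde P_y)\to0$ in $q_c$-probability, uniformly over the compact set of noise levels in use. The same holds in $\gamma$-probability, since $\gamma\ll q_c$. Also $\tilde q_t\to q_t$ in total variation. Since $\phi$ is bounded, (3) converges uniformly, and the reward variance and the distance to $\gamma$ converge too.

Apply Proposition 3 with $\mu_0/2$ in place of $\mu_0$. Finally, divide $r$ by its standard deviation, which is arbitrarily close to 1. This proves Theorem 1. ∎

## 7. Proofs of Theorems 2 and 3

Define

$$D_t=\partial_t-\tfrac12\nabla\log f_t\cdot\nabla,\qquad\mathcal A_t=\Delta+\nabla\log p_t\cdot\nabla,\qquad\mathcal E_t(\varphi,\psi)=\int\nabla\varphi\cdot\nabla\psi\,dp_t,$$

and write $\mathcal E_t(\varphi)=\mathcal E_t(\varphi,\varphi)$. The operator $D_t$ differentiates along the probability flow, so $\frac d{dt}\int\varphi_t\,dp_t=\int D_t\varphi_t\,dp_t$. Equation (1) becomes $D_th=\frac\lambda2\mathcal A_th$.

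Let $m^\lambda$ be its solution with $m^\lambda_0=r$. Then

$$\frac d{dt}\int m_t^\lambda m_t^{\lambda'}dp_t=-\frac{\lambda+\lambda'}2\mathcal E_t(m_t^\lambda,m_t^{\lambda'}),\qquad\delta_\lambda(c)=\lambda\int_0^c\mathcal E_t(m_t^\lambda)\,dt.\tag{15}$$

### Proof of Theorem 2(a)

We use Nelson's decomposition into current and osmotic velocities, as in the theory of Schrödinger bridges (Chen et al. 2016).

Let $h$ solve (1) with $h_0=e^{r/\mu}$. Let $\hat h$ solve $D_t\hat h=-\frac\lambda2\mathcal A_t\hat h$ with $\hat h_c=1/h_c$. Both functions lie in $C_b^\infty$ and are bounded away from zero. Put

$$\rho=h\hat h,\qquad q_t=\rho_tp_t,\qquad b=\tfrac\lambda2\nabla\log(h/\hat h).$$

Then $q_c=p_c$ and $p_tD_t\rho=\nabla\cdot(q_tb)$.

For any $\lambda'$, the last identity is the Fokker–Planck equation for $q$ under the $\lambda'$-sampler with extra drift $b+\frac{\lambda'}2\nabla\log\rho$. All these policies therefore have marginals $q_t$, and hence the same expected reward. For $\lambda'=\lambda$ the extra drift is $\lambda\nabla\log h$, which is optimal.

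Since $\frac d{dt}\mathrm{KL}(q_t\|p_t)=-\int b\cdot\nabla\log\rho\,dq_t$, the path KL at noise $\lambda'$ equals

$$\frac1{2\lambda'}\int_0^c\mathbb E_{q_t}\|b\|^2dt+\frac{\lambda'}8\int_0^c\mathbb E_{q_t}\|\nabla\log\rho\|^2dt+\frac12\mathrm{KL}(q_0\|p_0).$$

All three terms are nonnegative, so this is at most $\kappa$ times its value at $\lambda'=\lambda$. The pretrained reward does not depend on the noise level. This proves the inequality.

If a factor $\kappa'$ works for all instances, then Theorem 1(a) and (5) force

$$\kappa'\ge\frac{\lambda(\lambda'+\lambda_0)^2}{\lambda'(\lambda+\lambda_0)^2}\qquad\text{for every }\lambda_0>0.$$

The limits $\lambda_0\to0$ and $\lambda_0\to\infty$ give $\kappa'\ge\kappa$. ∎

### Proof of Theorem 2(b)

We use the lurking isometry argument (Agler and McCarthy 2002). Center $r$. For $z=(1-\lambda)/(1+\lambda)$, put

$$m_z=m_c^\lambda\in L^2(p_c),\qquad y_z=\tfrac{1+\lambda}2\nabla m^\lambda\in L^2(p_t\,dt).$$

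Integrating (15) gives $1-\langle m_z,m_{z'}\rangle=(1-zz')\langle y_z,y_{z'}\rangle$. Hence $(1,zy_z)\mapsto(m_z,y_z)$ extends to a linear isometry on the closed span of these vectors. Extend it by zero and complexify, obtaining a contraction $\begin{pmatrix}a&B\\ e&D\end{pmatrix}$.

For complex $|z|<1$, set $y(z)=(I-zD)^{-1}e$ and $S(z)=a+zBy(z)$. The contraction sends $(1,zy(z))$ to $(S(z),y(z))$, so $\|S(z)\|\le1$. The map $S$ is holomorphic and equals $m_z$ for real $z$. Finally, $\delta_\lambda=1-\|m_z\|^2$, and (4) gives the limit. ∎

### Proof of Theorem 3(a)

Put $a_t=1-e^{-t}+e^{-t}/L$. The density of $p_0$ relative to $N(0,I/L)$ is log-convex. The density of $p_t$ relative to $N(0,a_tI)$ is an average of compositions of this function with affine maps, so it is also log-convex. Hence $\nabla^2\log p_t\succeq-I/a_t$.

If $D_t\varphi=0$, then

$$\frac d{dt}\mathcal E_t(\varphi_t)=\int\nabla\varphi^\top(I+\nabla^2\log p_t)\nabla\varphi\,dp_t\ge(1-1/a_t)\,\mathcal E_t(\varphi_t).$$

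Since $\dot a=1-a$, the product $a_t\mathcal E_t(\varphi_t)$ is nondecreasing. This type of estimate is familiar from heat-flow transport (Kim and Milman 2012).

Let $\Theta(t)=\int_0^ta_s^{-1}ds=\log(1+L(e^t-1))$. Define $c'$ by $\Theta(c')=2\Theta(c)$; then $c'\le2c+\log L$. Write $\delta=\delta_\lambda(c)$ and $\delta'=\delta_{\lambda'}(c')$. By (15), some $\tau\in[c,c']$ satisfies

$$\lambda'a_\tau\mathcal E_\tau(m_\tau^{\lambda'})\le\delta'/\Theta(c).$$

Let $D_t\varphi=0$ with $\varphi_\tau=m_\tau^{\lambda'}$. Monotonicity gives $\lambda'\int_0^\tau\mathcal E_t(\varphi_t)\,dt\le2\delta'$. Differentiating $\|m_t^{\lambda'}-\varphi_t\|^2_{L^2(p_t)}$ and using Cauchy–Schwarz gives

$$\|r-\varphi_0\|_{L^2(p_0)}^2=\lambda'\int_0^\tau\mathcal E_t(m^{\lambda'},m^{\lambda'}-\varphi)\,dt\le(1+\sqrt2)\delta'.$$

The same computation for $m^\lambda$, using $\lambda\le\lambda'$, gives

$$0\le\|m_c^\lambda-\varphi_c\|_{L^2(p_c)}^2\le(1+\sqrt2)\delta'-\delta+\sqrt{2\delta\delta'}.$$

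Thus $\delta\le(1+\sqrt2)^2\delta'\le6\delta'$. By (15), $\delta_{\lambda'}$ is nondecreasing in the horizon. ∎

### Proof of Theorem 3(b)

Compare the first $b$ time units of the sampler with the stationary sampler for data $\gamma$. Apply (14) with $\Lambda=I$ and data $p_{c-b}$ and $\gamma$. The KL chain rule and Pinsker's inequality bound the total variation between the path laws by

$$\epsilon=(1+\lambda)\sqrt{\mathrm{KL}(p_{c-b}\|\gamma)/(8\lambda)}.$$

Let $\varphi=m^\lambda_{c-b}$, so that $|\varphi|\le R$. The stationary sampler has generator $\lambda\mathcal L$, and its spectral gap gives

$$\mathbb E\,\mathrm{Var}(\varphi(Y_b)\mid Y_0)\ge(1-e^{-\lambda b})\,\mathrm{Var}\,\varphi(Y_b).$$

Both variance terms are infima of expectations of functions with values in $[0,4R^2]$. So this inequality holds for our sampler with error at most $8R^2\epsilon$. The result follows from $\mathrm{Var}\,\varphi(Y_b)\le\mathrm{Var}_{p_0}r$ and

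$$\delta_\lambda(c)=\mathrm{Var}_{p_0}r-\mathrm{Var}\,\varphi(Y_b)+\mathbb E\,\mathrm{Var}(\varphi(Y_b)\mid Y_0).\qquad∎$$

## 8. Conclusion

The ranking of samplers in Jin et al. (2026) concerns a bound on gradient norms, and our results do not contradict that bound. They show that no choice of parameterization or optimizer makes $\lambda\in[1,3]$ nearly best in objective gain on all instances.

- **Insights:**
  - Noise matters to the optimal gain through how much of the reward the seed leaves undecided. This amount can decrease as noise grows.
  - With exact seeding, the worst-case price of changing $\lambda$ is the same in both directions. Under strong regularization, a longer horizon restores approximate monotonicity.
- **Future work:**
  - Determine the largest separation possible in a given dimension.
  - Extend Theorem 3(a) to small KL coefficients.
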